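# A superpolynomial lower bound for sign-based variants of the Newton-min algorithm with limited memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** The plain Newton-min algorithm for the linear complementarity problem $0\le x\perp(Mx+q)\ge0$ exchanges every infeasible index at each iteration, and it may cycle. A standard remedy is to exchange only some of these indices. We show that no such remedy is polynomial if it decides from the current index set, the signs of the current iterate, and at most $n^{1-\varepsilon}$ bits of memory, where $n$ is the order of $M$. The rule may also use the iteration number, unlimited randomness, and unlimited computation. More precisely, with $s$ bits of memory and $\nu=n/(s+1)$ large, it needs $2^{\Omega(\log^2\nu/\log\log\nu)}$ iterations with high probability. This occurs from $x=0$, on a random renumbering of one explicit problem with a symmetric positive definite matrix and data of polynomial size. The worst-case bound extends to rules that depend semialgebraically on the numerical values of the iterate, with no estimate on the size of the data in that case.

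**Key-words:** block principal pivoting, linear complementarity problem, Newton-min algorithm, randomized pivot rule, time-memory tradeoff.

## 1 Introduction

Given a real matrix $M$ of order $n$ and a vector $q\in\mathbb R^n$, the linear complementarity problem asks for a vector $x$ satisfying
$$\mathrm{LC}(M,q):\qquad 0\le x\perp(Mx+q)\ge0 .$$
When $M$ is a P-matrix, meaning that its principal minors are positive, there is exactly one solution [5]. When $M$ is symmetric positive definite, the problem is that of minimizing a strictly convex quadratic function over the nonnegative orthant, and interior point methods solve it in polynomial time [16].

For a P-matrix, each index set $I\subset\{1,\dots,n\}$ determines a *node*: the point $x$ that vanishes outside $I$ and satisfies $(Mx+q)_I=0$. An index $i$ is *infeasible* there if $x_i<0$ or $(Mx+q)_i<0$. To *exchange* an index is to move it into or out of $I$. The plain Newton-min algorithm, also called the primal-dual active set method [12, 2003], exchanges all the infeasible indices at once. It needs at most $n$ iterations for an M-matrix [14, 2004]. Ben Gharbia and Gilbert [1, 2009] showed that it may cycle for a P-matrix of order at least 3, and cycles also occur for symmetric positive definite matrices [6, 2015]. The concluding section of [1] leaves open whether some modification of the algorithm is polynomial.

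The most direct modifications exchange a subset of the infeasible indices, and they have mostly been analyzed one at a time. Murty's least-index rule [19, 1974] is finite but exponential [20, 1978], even for symmetric positive definite matrices [9, 1979]. Exchanging one random infeasible index can take factorial expected time for a P-matrix [18, 2002]. These examples do not carry over from one rule to another. For instance, the least-index rule solves the examples of [18] in $O(n^2)$ iterations [10, 2009]. This leaves room for hybrid rules, such as that of Júdice and Pires [13, 1994], which is widely used for nonnegative least squares [15, 2011]. It takes Newton-min steps as long as the number of infeasible indices improves often enough, and falls back on Murty's rule otherwise.

The closest earlier work on whole classes of rules is that of Disser, Loho, Maat, and Mosis [7, 2025], for the simplex method. They prove a superpolynomial bound for deterministic rules that see only the relative order of the improving indices and have $o(n/\log n)$ memory states, hence fewer than $\log n$ bits. They also prove a subexponential bound for deterministic memoryless rules that combine three classical rankings. For algorithms with unrestricted memory and queries on abstract unique sink orientations, the lower bounds of [21, 2004] and [22, 2026] are almost quadratic and almost cubic.

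This paper treats all the rules that choose a nonempty set of infeasible indices from the following information: the current index set, the current set of infeasible indices, the iteration number, a random seed of any length, and $s$ bits of writable memory. We construct one symmetric positive definite problem, depending only on $n$ and $s$. After a random renumbering of its unknowns, any such rule started at $x=0$ needs, with high probability, at least
$$2^{\,\kappa\log^2\nu/\log\log\nu}\quad\text{iterations},\qquad \nu:=\frac n{s+1},$$
provided $\nu$ is large (theorem 4.4). Here $\kappa>0$ is an absolute constant and logarithms are in base 2. For $s\le n^{1-\varepsilon}$ with $\varepsilon>0$ fixed, this is $n^{\Omega(\log n/\log\log n)}$.

The question raised in [1] therefore has a negative answer for this whole class, already on problems that are solvable in polynomial time. Unlike the rules of [7], ours may be randomized, may exchange blocks, may use the actual names of the indices, and may have almost linear memory. On the other hand, our problems are quadratic programs, so we obtain nothing for the simplex method. The result does not cover linesearches, rules that inspect $M$, or rules that exchange feasible indices.

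The construction nests many copies of the three-node cycle of [1] into a counter, and replaces each index by a large group of indices. The counter has shortcuts, but taking one requires telling apart two groups that look alike. The main difficulty is that the rule has seen these groups before, and can record what it learned in the $n$ bits of the index set itself. We show that, at the relevant times, the index set holds too little information to open the shortcuts.

Two ideas come from elsewhere. Redundant copies of a gadget are used against random choices by Friedmann, Hansen, and Zwick [11, 2014]. Restarting a computation from every possible state and taking a union bound is the method of Borodin and Cook [4, 1982]. Tradeoffs in a similar spirit are known for convex problems given by oracles [17, 2022], [2, 2024].

Section 2 defines the algorithms. Section 3 presents the problem and determines the infeasible indices at every node that can be visited. Section 4 proves the lower bound. Section 5 extends it to rules that use numerical values, and shows that $n$ bits of memory suffice for our particular problem. Section 6 lists open questions.

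## 2 The algorithm

Let $M$ be a P-matrix. For an index set $I$ with node $x$, put $w:=Mx+q$ and
$$z^I:=x+w,\qquad V(I):=\{i: z^I_i<0\}.$$
Thus $z^I_i=x_i$ for $i\in I$ and $z^I_i=w_i$ otherwise. The node is the solution if and only if $V(I)=\varnothing$. We write $\triangle$ for the symmetric difference of sets.

**Algorithm 2.1 (exchange algorithm with $s$ bits of memory)** Draw a random seed $\omega$, independently of the problem. Set $I_0=\varnothing$, which corresponds to $x=0$, and $\sigma_0=0\in\{0,1\}^s$. For $t=0,1,\dots$, do the following.

1. If $V(I_t)=\varnothing$, stop.
2. Compute $(S_t,\sigma_{t+1}):=\varphi(\omega,t,I_t,V(I_t),\sigma_t)$, where $\varnothing\ne S_t\subset V(I_t)$ and $\sigma_{t+1}\in\{0,1\}^s$.
3. Set $I_{t+1}:=I_t\triangle S_t$.

We call $\varphi$ a *sign rule with $s$ bits*. It is defined for every index set and every nonempty set in place of $V(I_t)$. It is measurable in $\omega$ and otherwise arbitrary. The number of iterations is the value of $t$ at which the algorithm stops, or $+\infty$ if it never does.

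When $z^{I_t}$ has no zero component, as will always be the case below, the plain Newton-min algorithm is the rule $S_t=V(I_t)$. This rule has $s=0$. So do the least-index rule in a fixed or random order, the exchange of a random subset of infeasible indices, and any mixture of these on a fixed or random schedule. The rule of Júdice and Pires stores a record number of infeasible indices and a small counter, so it has $s=O(\log n)$.

## 3 A counter made of nested cycles

**Example 3.1** Let $n\ge5$. Partition $\{1,\dots,n\}$ into nonempty sets $C_1,\dots,C_N$, called *cells*, and $D_1,\dots,D_N$, called *decoys*. Let $C$ be the union of the cells, $D$ the union of the decoys, and $C_{>g}:=\bigcup_{h>g}C_h$. For $g\ge 1$, set
$$p_g:=n^{-3g},\qquad \alpha_g:=2n/p_g .$$
Define $b\in\mathbb R^C$ by $b_i=p_g$ for $i\in C_g$. Let $K:=\mathrm{Id}+\mathbf 1\mathbf 1^\top\in\mathbb R^{C\times C}$, where $\mathbf 1$ is a vector of ones, and define $F\in\mathbb R^{C\times D}$ by
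$$F_{ij}=\begin{cases}1-\alpha_g&\text{if } i\in C_g\text{ and } j\in D_g\text{ for some }g,\\ 1&\text{otherwise.}\end{cases}$$
The data are
$$M=\begin{pmatrix}K^{-1}&-K^{-1}F\\-F^\top K^{-1}&\mathrm{Id}+F^\top K^{-1}F\end{pmatrix},\qquad q=\begin{pmatrix}-K^{-1}b\\ \mathbf 1+F^\top K^{-1}b\end{pmatrix}.\qquad\square$$

The matrix $M$ is symmetric. It is positive definite because
$$x^\top Mx=(x_C-Fx_D)^\top K^{-1}(x_C-Fx_D)+\|x_D\|^2 .$$
Since $K^{-1}=\mathrm{Id}-\mathbf 1\mathbf 1^\top/(|C|+1)$, every entry of $M$ and $q$ is a rational number with $O(n\log n)$ bits. The relation $w=Mx+q$ is equivalent to
$$x_C=Kw_C+Fx_D+b,\qquad w_D=-F^\top w_C+x_D+\mathbf 1. \tag{3.1}$$
Hence the solution has index set $C$, with $z^C=(b,\mathbf 1)>0$.

We describe a node by its set of *misplaced* indices $J:=I\triangle C$, and write $V[J]$ for $V(I)$. The algorithm starts at $J=C$ and has to reach $J=\varnothing$. We say that

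- $J$ has *type $(g,1)$* if it meets $C_g$ and is contained in $C_g\cup D_g\cup C_{>g}$;
- $J$ has *type $(g,2)$* if it meets $D_g$ and is contained in $D_g\cup(C\setminus C_g)$.

A set has at most one type. A nonempty subset of $C$ has type $(g,1)$, where $C_g$ is the first cell that it meets.

**Lemma 3.2 (infeasible indices)** *In example 3.1, if $J=I\triangle C$ has a type, then $z^I$ has no zero component and*
$$V[J]=\begin{cases}(J\cap C_g)\cup\big((D_g\cup C_{>g})\setminus J\big)&\text{for type }(g,1),\\[2pt] (J\cap D_g)\cup\big((C\setminus C_g)\setminus J\big)&\text{for type }(g,2).\end{cases}$$

PROOF. Put $u:=(w_C,x_D)$ and $v:=(x_C,w_D)$. At the node, $v$ vanishes on $J$ and $u$ vanishes outside $J$. Define
$$\xi_h:=\sum_{i\in C_h}u_i,\qquad \eta_h:=\sum_{i\in D_h}u_i,\qquad X:=\sum_h\xi_h,\qquad \ell:=-X-\sum_h\eta_h .$$
Then (3.1) reads $v=u-y$, where
$$y_i=\ell-p_h+\alpha_h\eta_h\quad(i\in C_h),\qquad y_i=X-1-\alpha_h\xi_h\quad(i\in D_h). \tag{3.2}$$
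It follows that $z^I_i=u_i=y_i$ on $J$, and $z^I_i=-y_i$ outside $J$. We must therefore show that $y$ is positive on $D_g\cup C_{>g}$ for type $(g,1)$, positive on $C\setminus C_g$ for type $(g,2)$, and negative elsewhere.

For both types, $\eta_h=0$ when $h\ne g$, so that $y=\ell-p_h$ on such a cell $C_h$. Write $\eta:=\eta_g$ and $d:=|J\cap D_g|$.

*Type $(g,2)$.* Here $d\ge1$ and $\xi_g=0$. With $k:=|J\cap C|$ and $P:=\sum_{i\in J\cap C}b_i$, we have $X=k\ell-P$ and $\eta=d(X-1)$. Since $\ell=-X-\eta$,
$$\ell=\frac{d+(1+d)P}{1+(1+d)k}\ge\frac1{1+2k}>p_1,\qquad X-1=-\frac{1+\ell}{1+d}<0 .$$
The first inequality gives $y>0$ on $C\setminus C_g$. All the $\xi_h$ are then nonnegative, so $y<0$ on $D$. Finally, $\eta\le-(1+\ell)/2$ and $\alpha_g\ge2$ give $y<0$ on $C_g$.

*Type $(g,1)$.* It is enough to prove that
$$p_{g+1}<\ell<p_g,\qquad y<0\ \text{ on }C_g,\qquad y>0\ \text{ on }D_g. \tag{3.3}$$
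Indeed, the bounds on $\ell$ give the required signs on the other cells, and $\xi_h\ge0$ for $h\ne g$. Moreover $\eta\ge0$, so $X=-\ell-\eta<0$, and $y<0$ on the other decoys by (3.2).

Suppose first that $d=0$. With $k$ and $P$ as above, $\ell=-X=P-k\ell$, that is, $\ell=P/(k+1)$. Since $p_g\le P\le kp_g$ and $k+1\le n$,
$$p_g/n\le\ell\le p_g-p_g/n .$$
Hence $y\le-p_g/n$ on $C_g$, and $\alpha_g\xi_g\le-2$. On $D_g$ we get $y\ge-\ell-1+2>0$. This proves (3.3).

Suppose now that $d\ge1$. Write $p:=p_g$, $\xi:=\xi_g$, and $\beta:=1/\alpha_g=p/(2n)$. Note that $p\le1/125$ and $\beta\le p/10$. Put $f:=|J\cap C_g|\ge1$, $k':=|J\cap C_{>g}|$, and $P':=\sum_{i\in J\cap C_{>g}}b_i$, so that $0\le P'\le np_{g+1}\le\beta$.

We have $X=\xi+k'\ell-P'=-\ell-\eta$. Summing (3.2) over $J\cap D_g$ and over $J\cap C_g$ gives two more equations. Together they read
$$(k'+1)\ell=P'-\xi-\eta,\qquad \xi+\beta=-\beta\,(\ell+\eta+\eta/d),\qquad \eta=\beta\,(p-\ell+\xi/f). \tag{3.4}$$
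Let $Z:=\max(|\ell|,|\xi|,|\eta|)$. Then $|\xi+\beta|\le3\beta Z$ and $|\eta|\le\beta(p+2Z)$, so
$$Z\le P'+|\xi|+|\eta|\le3\beta+5\beta Z .$$
Thus $Z\le6\beta$, which in turn gives $|\xi+\beta|\le\beta/4$ and $|\eta|\le\beta/4$. The first equation in (3.4) now yields
$$p_{g+1}<\frac{p}{4n^2}=\frac\beta{2n}\le\ell\le\frac{5\beta}2<p ,$$
and the third yields $\eta\ge\beta(p-4\beta)>0$. As $y=\xi/f<0$ on $C_g$ and $y=\eta/d>0$ on $D_g$, (3.3) holds. □

For $N=2$, the plain Newton-min algorithm has the cycle $C_2\to D_2\to C_1\to D_1\cup C_2\to C_2$. If $D_1$ is disregarded, this is the three-node cycle of [1]. In general, emptying a cell tends to fill its decoy, and emptying that decoy tends to refill the earlier cells.

**Lemma 3.3 (dynamics)** *Consider any sequence of exchanges of infeasible indices in example 3.1, starting from a set that has a type. Every set in the sequence is empty or has a type, and the following properties hold.*

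(i) *If $J$ and its successor $J'=J\triangle S$ have the same type, then $V[J']=V[J]\setminus S$.*

(ii) *An index of $C_g$ can leave the misplaced set, and an index of $D_g$ can enter it, only in a step taken from a set of type $(g,1)$. If a set has type $(g,1)$ and its predecessor does not, then it is contained in $C$.*

(iii) *Suppose that the initial set $J$ is contained in $C$ and meets $C_g$. Before the first set of type $(g,1)$, no index of $(J\cap C_g)\cup D_g$ is infeasible. At that set, all of them are.*

PROOF. By lemma 3.2, a step from type $(g,1)$ can only remove indices of $C_g$ and add indices of $D_g\cup C_{>g}$. The new set has type $(g,1)$ if it still meets $C_g$. Otherwise it has type $(g,2)$ or is contained in $C$.

A step from type $(g,2)$ can only remove indices of $D_g$ and add indices of $C\setminus C_g$. The new set has type $(g,2)$ if it still meets $D_g$. Otherwise it is contained in $C$. These two observations give the first assertion and (ii), while (i) is read from lemma 3.2.

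For (iii), note that by (ii) the indices of $J\cap C_g$ stay misplaced, and those of $D_g$ stay correctly placed, up to the first set of type $(g,1)$. A subset of $C$ that meets $C_g$ has type $(h,1)$ with $h\le g$. A set not contained in $C$ inherits the number $h$ of its type from its predecessor. All the earlier sets therefore have types with $h<g$, and lemma 3.2 concludes. □

## 4 The lower bound for sign rules

Let $\nu:=n/(s+1)$. Throughout this section, $\nu$ exceeds a sufficiently large absolute constant. Set
$$B:=\lfloor\nu^{1/3}\rfloor,\qquad \lambda:=\lceil\log B\rceil,\qquad R:=400\lambda,\qquad r:=\Big\lfloor\frac{\log B}{4\log R}\Big\rfloor,$$
$$m:=B(s+1),\qquad W:=\lfloor B^{1/3}\rfloor,\qquad T:=W^{r-1}.$$
For $\nu$ large, we have $r\ge2$ and
$$R^{2r}\le\sqrt B,\qquad \max(100,\mathrm e\lambda)\sqrt B\le2^\lambda,\qquad \sqrt B/\lambda\ge W+1,\qquad 2^sT\le2^m . \tag{4.1}$$

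We use example 3.1 with $N=rB$. For $1\le k\le r$, *level $k$* consists of the numbers $g$ with $(k-1)B<g\le kB$. Put $m_k:=mR^{2(r-k)}$ and take
$$|C_g|=m_k/B,\qquad |D_g|=Rm_k\qquad(g\text{ in level }k).$$
This uses at most $r(1+BR)m_1\le B^{5/2}(s+1)\le n$ indices. The remaining indices are added to $D_1$, whose size plays no role below.

Let $L_k$ be the union of the cells of level $k$, and $L_{>k}:=\bigcup_{j>k}L_j$. Then
$$|L_k|=m_k,\qquad |L_{>k}|\le m_k,\qquad |C_g|\le m/\sqrt B\ \text{ for all }g. \tag{4.2}$$

For a permutation $\pi$ of $\{1,\dots,n\}$, let $\mathcal P_\pi$ be this problem with each index $i$ renamed $\pi(i)$. We keep describing nodes in the original numbering. When the misplaced set is $J$, the rule is thus shown the sets $\pi(J\triangle C)$ and $\pi(V[J])$.

In the next three lemmas, the sign rule $\varphi$ and its seed are fixed. Probabilities refer to a uniformly random $\pi$.

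The state reached by the algorithm may be strongly correlated with $\pi$. We deal with this by examining, in advance, a list of states that does not depend on $\pi$. A *trial* is a triple $(t,\sigma,J)$ with $0\le t<T$, $\sigma\in\{0,1\}^s$, and $J=A\cup A'$, where
$$a:=|A|\ge m,\qquad |A'|\le a/\lambda,$$
and one of the following holds for some $k\ge2$.

- *First kind:* $A\subset L_k$ and $A'\subset L_{>k}$. We put $\mu:=m_k$. The *races* of the trial are the pairs $(A\cap C_g,\,D_g)$ for which $A\cap C_g\ne\varnothing$, ordered by increasing $g$.
- *Second kind:* $A\subset D_g$ and $A'\subset C_{>g}$, for some $g$ in level $k$. We put $\mu:=Rm_k$. The trial has the single race $(A,\,L_{k-1})$.

For both kinds, each of $A$ and $A'$ lies in a specified set of at most $\mu$ indices, and $\mu/a\le\sqrt B$. Every race $(G,H)$ has $|H|=R\mu$.

The *run* of a trial is obtained by executing algorithm 2.1 on $\mathcal P_\pi$ from time $t$, with memory $\sigma$ and misplaced set $J$. A race $(G,H)$ *ends* as soon as every index of $G$ has been exchanged. It is *short* if it ends and, at that moment, fewer than $3\lambda a$ indices of $H$ have been exchanged. The trial *fails* if the sets $G$ of its short races contain more than $(1-1/\lambda)a$ indices in total. For the second kind, this just means that its race is short.

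**Lemma 4.1 (short races are unlikely)** *Fix a trial and put $\rho:=a/(100\mu)$. For any family $\mathcal R$ of its races, the probability that all of them are short is at most $\prod_{(G,H)\in\mathcal R}\rho^{|G|}$.*

PROOF. Fix a race $(G,H)$ and condition on the restriction of $\pi$ to the complement of $G\cup H$. Then $U:=\pi(G\cup H)$ is fixed, and $\pi(G)$ is uniformly distributed among the subsets of $U$ of size $|G|$. We show that the conditioning determines which earlier races are short, and that $(G,H)$ is short with conditional probability at most $\rho^{|G|}$. The lemma then follows by induction on the size of $\mathcal R$, removing its last race.

The initial index set $\pi(J\triangle C)$ is determined by the conditioning. Indeed, $G\cup H$ is disjoint from $J\triangle C$ for the first kind, and contained in it for the second.

Say that a race $(A\cap C_g,D_g)$ *opens* at the first set of type $(g,1)$, and that the race of a trial of the second kind opens immediately. Before the opening, no index of $G\cup H$ is infeasible, by lemma 3.3(iii). By induction on time, the conditioning therefore determines everything that the rule is shown and does before the opening. If the race never opens, the whole run is determined and the race is not short. If it opens, the earlier races have already ended, because a set of type $(g,1)$ meets no earlier cell. In both cases the outcomes of the earlier races are determined.

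At the opening, every index of $U$ is infeasible, so the infeasible set shown to the rule is still determined. From then until the race ends, the type does not change. By lemma 3.3(i), each step merely deletes the exchanged indices from the infeasible set.

Consider the fictitious run that follows this deletion law from the opening until the infeasible set is empty. It is determined by the conditioning, and it exchanges each index of $U$ exactly once. It makes the same exchanges as the true run, up to and including the step that ends the race. List $U$ in the order of these exchanges, breaking ties by increasing index.

If the race is short, then $\pi(G)$ lies among the first $|G|+3\lambda a\le4\lambda a$ entries of the list. This has conditional probability at most
$$\Big(\frac{4\lambda a}{|U|}\Big)^{|G|}\le\Big(\frac{4\lambda a}{R\mu}\Big)^{|G|}=\rho^{|G|}.\qquad\square$$

**Lemma 4.2 (no trial fails)** *With probability at least $1-2^{-B/2}$, no trial fails.*

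PROOF. A trial has at most $a$ races, hence at most $2^a$ families of races. By (4.1), $1/\rho\le100\sqrt B\le2^\lambda$. Lemma 4.1 therefore bounds the probability that a given trial fails by
$$2^a\rho^{(1-1/\lambda)a}\le(4\rho)^a=\Big(\frac a{25\mu}\Big)^a .$$

We now count the trials with a given $a$ and a given location. The location is the level $k$ for the first kind and the number $g$ for the second. We use the standard fact that, for $0<j\le\mu$, a set of at most $\mu$ elements has at most $(\mathrm e\mu/j)^j$ subsets of size at most $j$. By (4.1), there are

- at most $2^sT\le2^a$ choices for $(t,\sigma)$;
- at most $(\mathrm e\mu/a)^a$ choices for $A$;
- at most $(\mathrm e\lambda\mu/a)^{a/\lambda}\le(\mathrm e\lambda\sqrt B)^{a/\lambda}\le2^a$ choices for $A'$.

The probability that one of these trials fails is thus at most $(4\mathrm e/25)^a\le2^{-a}$. There are at most $r(B+1)$ locations, and $a\ge m\ge B$. The total probability is at most $2r(B+1)2^{-B}\le2^{-B/2}$. □

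**Lemma 4.3 (the counter must run)** *Let $\pi$ be such that no trial fails. Then algorithm 2.1 takes at least $T$ iterations on $\mathcal P_\pi$.*

PROOF. Suppose that the algorithm stops before time $T$. Let $J_t$ be the misplaced set at time $t$, and put $a_k(t):=|J_t\cap L_k|$. Whenever $(t,\sigma_t,J_t)$ is a trial, the rest of the actual run is the run of that trial. We prove the following statement by induction on $k$.

> $(\mathrm H_k)$ Suppose that $J_t\subset C$ and $a_k(t)\ge m$. Let $t'$ be the first time after $t$ with $a_k(t')=0$. If $|J_\tau\cap L_{>k}|\le a_k(t)/\lambda$ for all $\tau\in[t,t']$, then $t'-t\ge W^{k-1}$.

Since $J_0=C$, $a_r(0)=m$, and $L_{>r}=\varnothing$, the statement $(\mathrm H_r)$ with $t=0$ gives at least $T$ iterations, a contradiction.

The statement $(\mathrm H_1)$ is clear. Let $k\ge2$, assume $(\mathrm H_{k-1})$, and let $t,t'$ satisfy the hypotheses of $(\mathrm H_k)$.

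*Choice of a trial.* Call $\tau$ a *start* if $J_\tau$ is contained in $C$ and has type $(g,1)$ with $g$ in level $k$. By lemma 3.3(ii), $a_k$ decreases only in steps taken from sets of type $(g,1)$ with $g$ in level $k$. A maximal sequence of consecutive sets of one such type begins with a start, and its steps remove at most $|C_g|$ indices of $L_k$.

Consequently, from any time $\tau\in[t,t']$ to the first start in $[\tau,t')$, or to $t'$ if there is none, $a_k$ drops by at most $m/\sqrt B$. It does not drop at all if $J_\tau\subset C$.

Taking $\tau=t$ shows that $[t,t')$ contains a start at which $a_k\ge a_k(t)$. Choose a start $\tau_0\in[t,t')$ that maximizes $a:=a_k(\tau_0)$. Then $a\ge a_k(t)\ge m$, and $a_k\le a+m/\sqrt B\le 2a$ throughout $[t,t']$. With the hypothesis on $L_{>k}$, this gives
$$|J_\tau\cap L_{>k-1}|\le3a\qquad\text{for all }\tau\in[t,t']. \tag{4.3}$$

The triple $(\tau_0,\sigma_{\tau_0},J_{\tau_0})$ is a trial of the first kind. All its races open before $t'$ and end by $t'$, since $a_k(t')=0$. The trial does not fail, so the races that are not short account for at least $a/\lambda\ge m/\lambda$ indices. By (4.2) and (4.1), there are at least $\sqrt B/\lambda\ge W+1$ such races. Let $g_1<\dots<g_{W+1}$ be the numbers of $W+1$ of them, and let $o_1<\dots<o_{W+1}<t'$ be their opening times.

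*Each of these races refills level $k-1$.* Fix $j\le W$ and write $g:=g_j$. From time $o_j$, the type remains $(g,1)$ until no index of $C_g$ is misplaced. The race has ended by then, and no index of $D_g$ has left the misplaced set in the meantime. The set reached at that moment, which is before $o_{j+1}$, therefore has the form $A\cup A'$ with
$$A\subset D_g,\qquad |A|\ge3\lambda a,\qquad A'\subset C_{>g}.$$
By (4.3), $|A'|\le3a\le|A|/\lambda$. We thus have a trial of the second kind, and its race is not short.

The type remains $(g,2)$ until this race ends, say at time $t_j\le o_{j+1}$. Every index of $L_{k-1}$ exchanged during the race is then misplaced, so
$$J_{t_j}\subset C,\qquad a_{k-1}(t_j)\ge3\lambda|A|\ge3\lambda a\ge m .$$

*Conclusion.* A set of type $(g_{j+1},1)$ does not meet $L_{k-1}$. Hence the first time $t'_j$ after $t_j$ with $a_{k-1}(t'_j)=0$ satisfies $t'_j\le o_{j+1}$. On $[t_j,t'_j]$, (4.3) gives $|J_\tau\cap L_{>k-1}|\le a_{k-1}(t_j)/\lambda$. By $(\mathrm H_{k-1})$,
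$$o_{j+1}-o_j\ge t'_j-t_j\ge W^{k-2}.$$
Summing over $j=1,\dots,W$ gives $t'-t\ge W^{k-1}$. □

> **Theorem 4.4 (time-memory tradeoff for sign rules)** *There are absolute constants $\kappa>0$ and $\nu_0$ with the following property. Let $n$ and $s\ge 0$ be integers with $\nu=n/(s+1)\ge\nu_0$. There is a problem $\mathrm{LC}(M,q)$ of order $n$, with $M$ symmetric positive definite and with rational entries of $O(n\log n)$ bits, such that, for every sign rule with $s$ bits, algorithm 2.1 takes at least*
> $$2^{\,\kappa\log^2\nu/\log\log\nu} \tag{4.4}$$
> *iterations on a uniformly random renumbering of this problem, with probability at least $1-2^{-\nu^{1/4}}$.*
>
> *In particular, for each such rule there is a fixed renumbering for which the same estimate holds, the probability being over the seed alone.*

PROOF. For each seed, lemmas 4.2 and 4.3 give at least $T$ iterations with probability at least $1-2^{-B/2}\ge1-2^{-\nu^{1/4}}$ over $\pi$. Averaging over the seed gives the same bound for the pair $(\pi,\omega)$. The last assertion follows by choosing a permutation that does at least as well as the average. Finally,
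$$\log T=(r-1)\log W\ge\kappa\,\frac{\log^2\nu}{\log\log\nu}$$
for a suitable $\kappa>0$, since $\log W=\Theta(\log\nu)$ and $r=\Theta(\log\nu/\log\log\nu)$. □

For fixed $\varepsilon>0$ and $s\le n^{1-\varepsilon}$, the bound (4.4) is $n^{\Omega(\log n/\log\log n)}$. This applies to all the rules listed in section 2, including that of Júdice and Pires. The bound remains superpolynomial for $s\le n/2^{(\log n)^\gamma}$, for any fixed $\gamma\in(1/2,1)$.

## 5 Rules that use more information

A *numerical rule with $s$ bits* is defined like a sign rule, except that it receives the vector $z^{I_t}$ in place of $V(I_t)$. It thus knows the whole iterate $(x,Mx+q)$. We call it *semialgebraic* if, for fixed $\omega$, $t$, $I$, and $\sigma$, the vectors $z$ producing any given output form a semialgebraic set.

This is the case when the decision uses a bounded number of arithmetic operations, roots, and comparisons. Examples are exchanging the most negative component, exchanging all the components below a threshold computed from the Euclidean norm of the residual $\min(x,Mx+q)$, and sampling an index with probability proportional to its violation.

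**Proposition 5.1 (semialgebraic rules)** *Let $\nu=n/(s+1)\ge\nu_0$. For every semialgebraic numerical rule with $s$ bits, there is a problem of order $n$, with rational data and a symmetric positive definite matrix, on which the number of iterations from $x=0$ is at least (4.4) with probability at least $1-2\cdot2^{-\nu^{1/4}}$. No bound on the size of the data is asserted.*

PROOF. For $\theta\in(0,\infty)^n$ and $\Theta:=\mathrm{Diag}(\theta)$, replacing $(M,q)$ by $(\Theta M\Theta,\Theta q)$ preserves symmetry and positive definiteness. It replaces $z=z^I$ by the vector $z(\theta)$ with components $z_i/\theta_i$ for $i\in I$, and $\theta_iz_i$ otherwise.

A semialgebraic function of one real variable with finitely many values is eventually constant. By the Tarski–Seidenberg theorem [3], its eventual value depends semialgebraically on any parameters. Hence, for $z$ with no zero component and with nonempty negative set $V$, the iterated limit
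$$\varphi_\infty(\omega,t,I,V,\sigma):=\lim_{\theta_1\to\infty}\cdots\lim_{\theta_n\to\infty}\varphi(\omega,t,I,z(\theta),\sigma)$$
exists. It does not depend on the magnitudes $|z_i|$, since changing them only multiplies each $\theta_i$ by a positive constant. Therefore $\varphi_\infty$ is a sign rule with $s$ bits.

Let $\mathrm{LC}(M,q)$ be the renumbered problem that theorem 4.4 provides for $\varphi_\infty$. Let $\chi(\omega,\theta)$ be the indicator of the event that $\varphi$ solves $\mathrm{LC}(\Theta M\Theta,\Theta q)$ in fewer iterations than (4.4). By lemmas 3.2 and 3.3, $\chi$ is a function of finitely many decisions, all taken at vectors with no zero component. Its successive limits thus exist, and the last one is the corresponding indicator for $\varphi_\infty$.

Applying dominated convergence $n$ times along the integers, we see that the iterated limit of $\mathbb E_\omega\chi(\omega,\theta)$ is at most $2^{-\nu^{1/4}}$. Some integer vector $\theta$ then makes this expectation at most twice as large. □

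For the problems used here, the restriction on the memory cannot be dropped.

**Proposition 5.2 ($n$ bits suffice for example 3.1)** *Consider the sign rule that stores the previous infeasible set $V^-$, initially empty, and exchanges $V\cap V^-$ if this set is nonempty and $V$ otherwise. From $x=0$, it solves any renumbering of example 3.1 in $2N$ iterations.*

PROOF. The rule does not depend on the numbering. Suppose that $J=C_g\cup C_{>g}$ and that $V^-$ does not meet $C_g\cup D_g$. This holds initially with $g=1$.

By lemma 3.2, $V=C_g\cup D_g$, and the whole of this set is exchanged. Then $J=D_g\cup C_{>g}$ and $V=D_g\cup C_1\cup\dots\cup C_{g-1}$, so only $D_g$ is exchanged. This leaves $J=C_{>g}$, and the assumption holds again with $g+1$. □

## 6 Perspective

The modifications of the Newton-min algorithm that can still hope to be polynomial are those that leave the framework of algorithm 2.1. Such a method must keep an almost linear number of bits, use more than signs, exchange feasible indices, or visit points that are not nodes. By proposition 5.1, semialgebraic use of the current iterate alone does not give an iteration bound that is polynomial in $n$. Linesearch techniques, suggested in [1] and studied for instance in [8], are among the methods to which our result does not apply.

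The proof leaves three questions. First, can (4.4) be raised to $2^{n^c}$ for some $c>0$ when $s$ is small? Our groups grow geometrically from one level to the next, which allows fewer than $\log n$ levels.

Second, does a superpolynomial bound hold for rules with $O(n)$ bits, which can store a few earlier index sets? By proposition 5.2, this would need a different example.

Third, is there an analogue for the simplex method? In example 3.1, a cell that has been corrected becomes infeasible again whenever an earlier cell is being processed. This feature creates cycles, so it would have to be replaced in a linear program.
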